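\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\nn}[1]{{|\!|\!|#1|\!|\!|}}

\title{Parallel Restarted SPIDER - A Short Convergence Proof\\ with One Descent Step per Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Sharma et al.\ for Parallel Restarted SPIDER, in both the finite-sum and the online case. Between two synchronizations, the local directions stay within relative distance $1/7$ of their common initial value, in root mean square. The local steps therefore add up to one inexact gradient step, and the single-node argument applies. We obtain the original inequalities, with the same constants, assumptions and range of step sizes. These give $O(\epsilon^{-1})$ communication rounds, with $O(Nn+\sqrt{Nn}\,\epsilon^{-1})$ oracle calls for finite sums and $O(\epsilon^{-3/2})$ calls online. The original pseudo-code needs a correction: the iterates must be averaged before the gradient estimator is updated, and if the averaging period exceeds $2880$ we also enlarge the mini-batch for that one update. Counterexamples show that the theorem is false if either change is omitted. For the pseudo-code exactly as printed, our argument proves the same inequalities under a further restriction on the step size.
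\end{abstract}

\section{Introduction}
When training data is spread over many machines, an optimization method pays both for gradient evaluations and for messages. Variance reduction lowers the first cost. Letting each worker take several steps between messages addresses the second. Parallel Restarted SPIDER (PR-SPIDER), due to Sharma, Kafle, Khanduri, Bulusu, Rajawat and Varshney \cite{prspider}, combines the two devices and allows the workers to hold different data.

On a single node, variance reduction has a very short analysis. The analysis of PR-SPIDER is much longer, because it follows the disagreement among the workers through every iteration. We show that it is enough to look at the times when the workers agree.

\subsection{Problem}
A server and $N$ workers seek to solve
\begin{align}
\min_{\bx\in\mathbb{R}^d} f(\bx)\triangleq\frac1N\sum_{i=1}^N f_i(\bx),\qquad f_i(\bx)=\E_{\xi\sim\mathcal{D}_i}f_i(\bx;\xi).
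\end{align}
The functions may be non-convex, and the distributions $\mathcal{D}_i$ may differ.
\begin{itemize}
\item \textbf{Finite-Sum Case:} $\mathcal{D}_i$ is uniform on $n$ samples, so node $i$ can evaluate $\nabla f_i$ exactly.
\item \textbf{Online Case:} $\mathcal{D}_i$ is arbitrary, and node $i$ can only sample from it.
\end{itemize}

\begin{defn}[$\epsilon$-First-order stationary ($\epsilon$-FoS) point \cite{prspider}]
The mean $\bar\bx$ of random local iterates $\bx_1,\dots,\bx_N$ is an $\epsilon$-FoS point if
$\E\|\nabla f(\bar\bx)\|^2+\frac1N\sum_{i}\E\|\bx_i-\bar\bx\|^2\le\epsilon$.
\end{defn}

\begin{defn}[Computation and Communication Complexity]
The computation (sample) complexity counts evaluations of sample gradients $\nabla f_i(\bx;\xi)$ over all nodes. The communication complexity counts exchanges in which every worker uploads a vector and downloads the average.
\end{defn}

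\subsection{Related Work}

\subsubsection{Variance Reduction}
The recursive gradient estimator comes from SARAH \cite{sarah} and SPIDER \cite{spider,spiderboost}. Matching lower bounds appear in \cite{spider,arjevani}. The single-node proof has two ingredients: the error of the estimator is a martingale, and a negative term in the descent inequality absorbs its variance. A particularly short version is given for PAGE in \cite{page,pagenote}. We use both ingredients and derive them below.

\subsubsection{Distributed Stochastic Gradient Descent}
Early analyses of local SGD \cite{stich,yu} apply the descent inequality to the average iterate at every step. The proof in \cite{prspider} does the same. Later work often treats all the steps between two synchronizations as one step, and bounds the drift using quantities at its start. We borrow this viewpoint from SCAFFOLD \cite{scaffold} and FedLin \cite{fedlin}; see also \cite{cheng}.

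\subsubsection{Distributed Stochastic Variance Reduction Methods}
FedPAGE \cite{fedpage} compares each local recursive estimator with the first one after synchronization, as we do. It uses a separate server step size and a much smaller local one. BVR-L-SGD \cite{bvr} attains the complexities of PR-SPIDER and improves them when the local Hessians are similar; see also \cite{patel}. It selects one worker's model instead of averaging, and uses a large batch at synchronization. Its proof analyzes the local routine step by step and then the outer loop. These results concern other algorithms and do not give the inequalities of \cite{prspider}.

The corrected synchronization that we use is not new. Local MixVR \cite{mixvr}, a method for convex problems with identical data distributions, averages the models first and then updates its estimator with an enlarged batch. Its authors explain the bias and variance that this controls. The orthogonal splitting \eqref{eq:jump} also appears there.

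\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
 & Proof in \cite{prspider} & This paper\\
\hline
Descent inequality & At every iteration & Once per synchronization\\
Local directions compared with & Their running average & Their common initial value\\
Drift bound & Two chained recursions & One induction\\
Auxiliary parameters & $\alpha,\delta,\theta$ & None\\
Lemmas on nested sums & Three & None\\
Consensus term in the theorem & Estimated separately & Zero at the times used\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove the bounds of \cite[Theorems 2.4 and 3.3]{prspider} from first principles in about a page. Working with root-mean-square norms, rather than their squares, reduces the drift estimate to the triangle inequality. That one estimate controls both the descent and the estimator error. Table~\ref{tab:compare} lists what is saved.
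\item We show that these bounds are false for the pseudo-code as printed in \cite{prspider}, so a correction cannot be avoided. Our main theorems concern the corrected algorithm. For averaging periods $I\le2880$, it differs only in the order of two lines. For larger $I$, it also draws under $0.04\%$ more samples. Both changes are shown to be needed, although the number $2880$ is not optimized.
\item For the pseudo-code as printed, we prove the same bounds when the step size is also small in terms of the epoch length.
\end{itemize}

\subsection{Paper Organization}
Sections~\ref{sec:finite} and~\ref{sec:online} treat the finite-sum and online cases. Their complete proofs are in Appendices~\ref{app:finite} and~\ref{app:online}. Section~\ref{sec:sync} and Appendix~\ref{app:sync} justify the correction and are not used in those proofs. Section~\ref{sec:conclusion} concludes.

\subsection{Notations and Assumptions}
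The Euclidean norm is $\|\cdot\|$. For a family $\bu=(\bu_1,\dots,\bu_N)$ of random vectors, put
\[
\bar\bu=\frac1N\sum_{i=1}^N\bu_i,\qquad \nn{\bu}=\Big(\frac1N\sum_{i=1}^N\E\|\bu_i\|^2\Big)^{1/2}.
\]
We identify a single random vector $\mathbf{c}$ with the family $(\mathbf{c},\dots,\mathbf{c})$, and call such a family \emph{common}. The norm $\nn{\cdot}$ is a Hilbert norm, and $\bu\mapsto\bar\bu$ is the orthogonal projection onto the common families. In particular,
\begin{align}
\nn{\bar\bu}\le\nn{\bu},\qquad \nn{\bu-\bar\bu}\le\nn{\bu-\mathbf{c}}.\label{eq:proj}
\end{align}
As in \cite{prspider}, all samples are drawn independently, sample gradients are unbiased, $f_*=\inf f$ is finite, and the following hold.
\begin{itemize}
\item[(A1)] $\E_{\xi\sim\mathcal{D}_i}\|\nabla f_i(\bx;\xi)-\nabla f_i(\by;\xi)\|^2\le L^2\|\bx-\by\|^2$ for all $i,\bx,\by$.
\item[(A2)] Every node is initialized at $\bx^0$.
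\end{itemize}
By Jensen's inequality, (A1) makes each $\nabla f_i$, and hence $\nabla f$, $L$-Lipschitz. We write $\Delta=f(\bx^0)-f_*$.

\section{Parallel Restarted SPIDER - Finite Sum Case}
\label{sec:finite}

\subsection{The Algorithm}
Algorithm~\ref{alg} runs $S$ epochs of $m$ iterations, for a total of $T=Sm$, and averages every $I$ iterations. Its mini-batch size is
\[
B_t=\begin{cases}B'\triangleq\lceil I/2880\rceil B&\text{if } t\bmod I=0,\\ B&\text{otherwise.}\end{cases}
\]
The version printed in \cite{prspider} executes step~\ref{st:v} before step~\ref{st:x}, and has $B'=B$ for every $I$. In our statements, iterates and directions denote their values after any averaging.

\begin{algorithm}[h]
\caption{PR-SPIDER with corrected synchronization (each step is run for all nodes $i$)}
\label{alg}
\begin{algorithmic}[1]
\State $\bx^0_{i,m}=\bx^0$
\For{$s=0$ to $S-1$}
\State $\bx^{s+1}_{i,0}=\bx^{s}_{i,m}$
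\State $\bv^{s+1}_{i,0}=\nabla f(\bar\bx^{s+1}_0)$\label{st:restart}
\State $\bx^{s+1}_{i,1}=\bx^{s+1}_{i,0}-\gamma\bv^{s+1}_{i,0}$
\For{$t=1$ to $m-1$}
\State \textbf{if} $t\bmod I=0$ \textbf{then} $\bx^{s+1}_{i,t}\gets\bar\bx^{s+1}_t$\label{st:x}
\State $\bv^{s+1}_{i,t}=\bv^{s+1}_{i,t-1}+\frac1{B_t}\sum_{\xi}\big[\nabla f_i(\bx^{s+1}_{i,t};\xi)-\nabla f_i(\bx^{s+1}_{i,t-1};\xi)\big]$, over $B_t$ fresh samples $\xi\sim\mathcal{D}_i$\label{st:v}
\State \textbf{if} $t\bmod I=0$ \textbf{then} $\bv^{s+1}_{i,t}\gets\bar\bv^{s+1}_t$
\State $\bx^{s+1}_{i,t+1}=\bx^{s+1}_{i,t}-\gamma\bv^{s+1}_{i,t}$
\EndFor
\State $\bx^{s+1}_{i,m}\gets\bar\bx^{s+1}_m$
\EndFor
\end{algorithmic}
\end{algorithm}

We allow any positive integers $I,m,B$, and assume throughout that
\begin{align}
0<\gamma\le\frac1{8L}\min\Big\{\frac1I,\ \sqrt{\frac{NB}{m}}\Big\}.\label{eq:step}
\end{align}
The parameters used in \cite{prspider} (see its Appendix A.4) are
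\begin{align}
m=I\sqrt{Nn},\qquad B=\frac1I\sqrt{\frac nN}.\label{eq:param}
\end{align}
They satisfy $m=NBI^2$, so for them \eqref{eq:step} is simply $\gamma\le 1/(8IL)$.

\subsubsection*{Organization of the Proof}
Lemma~\ref{lem:dir} says that the local directions hardly change between synchronizations. It yields a bound on the growth of the estimator error (Lemma~\ref{lem:err}) and a descent inequality (Lemma~\ref{lem:descent}). Summing these gives Theorem~\ref{thm:finite}.

\subsection{Preliminaries}
The times $0,I,2I,\dots$ cut an epoch into \emph{blocks} of length $I$, except that the last may be shorter. Fix a block of length $k$. Drop the epoch index, renumber its times as $j=0,\dots,k$, and write $\bx_j=(\bx_{i,j})_i$ and $\bv_j=(\bv_{i,j})_i$. The families $\bx_0$, $\bv_0$ and $\bx_k$ are common, and
\begin{align}
\bx_k=\bx_0-\gamma\sum_{j=0}^{k-1}\bar\bv_j.\label{eq:block}
\end{align}
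Define
\[
a=\nn{\bv_0},\qquad \be_j=\bar\bv_j-\frac1N\sum_{i=1}^N\nabla f_i(\bx_{i,j}).
\]
Thus $\be_0=\bv_0-\nabla f(\bx_0)$. If another block follows in the same epoch, $\be_k$ is its initial error.

\begin{lemma}[Local Directions]
\label{lem:dir}
In every block, $\nn{\bv_j}\le\frac87a$ for $0\le j<k$, and
\[
D\triangleq\sum_{j=0}^{k-1}\nn{\bv_j-\bv_0}\le\frac47\gamma Lk(k-1)a\le\frac{ka}{14}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:dir}.\end{proof}

\begin{lemma}[Gradient Estimate Error]
\label{lem:err}
In every block other than the last of its epoch,
\[
\nn{\be_k}^2\le\nn{\be_0}^2+\frac{ka^2}{4m}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:err}.\end{proof}

\subsection{Convergence Analysis}
By \eqref{eq:block} and Lemma~\ref{lem:dir}, a block is one step of size $k\gamma$ along a direction close to $\bv_0$.

\begin{lemma}[Descent Lemma]
\label{lem:descent}
In every block,
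\[
\frac2\gamma\,\E\big[f(\bx_0)-f(\bx_k)\big]\ge k\Big(\nn{\nabla f(\bx_0)}^2+\frac12a^2-2\nn{\be_0}^2\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

Over an epoch, the terms $\frac12ka^2$ pay for all the error that Lemma~\ref{lem:err} allows.

\begin{theorem}[Convergence]
\label{thm:finite}
Assume (A1), (A2) and \eqref{eq:step}; for example, take \eqref{eq:param} and any $0<\gamma\le\frac1{8IL}$. Then Algorithm~\ref{alg} satisfies
\begin{align}
\min_{\substack{0\le s<S\\0\le t<m}}\Big[\E\|\nabla f(\bar\bx^{s+1}_t)\|^2+\frac1N\sum_{i=1}^N\E\|\bx^{s+1}_{i,t}-\bar\bx^{s+1}_t\|^2\Big]\le\frac{2(f(\bx^0)-f_*)}{T\gamma}.\label{eq:finite}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

The proof also supplies an output rule. The same bound holds for the starting point of a random block, chosen with probability proportional to its length. The server already knows this point. Moreover, $T$ need not be a multiple of $m$: the proof treats each epoch separately, and \eqref{eq:step} remains true for a shortened last epoch.

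\subsection{Sample Complexity}
\label{sec:sample}
Let $I\le\sqrt{n/N}$, which is the condition $B\ge1$ in \eqref{eq:param}. Round \eqref{eq:param} to $B=\lceil\sqrt{n/N}/I\rceil$ and $m=NBI^2$. With $\gamma=1/(8IL)$, Theorem~\ref{thm:finite} gives an $\epsilon$-FoS point after $T=I\lceil16L\Delta/\epsilon\rceil$ iterations. Since $B'\le IB$, the number of sample gradients is at most
\begin{align}
Nn\Big\lceil\frac Tm\Big\rceil+4NBT\le Nn+9\sqrt{Nn}\,\frac TI=O\Big(Nn+\frac{\sqrt{Nn}}{\epsilon}\Big).\label{eq:ifo}
\end{align}
This is $O(\sqrt{Nn}\,\epsilon^{-1})$ when $Nn=O(\epsilon^{-2})$.

\subsection{Communication Complexity}
Each block needs one exchange of directions and one of iterates, giving $2T/I=O(\epsilon^{-1})$ exchanges. As in \cite{prspider}, each worker uploads two vectors per block. Here they are sent one after the other.

\section{Parallel Restarted SPIDER - Online Case}
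\label{sec:online}

\subsection{The Algorithm}
Only step~\ref{st:restart} changes. Each node $\ell$ draws $n_b$ fresh samples $\xi_{\ell,1},\dots,\xi_{\ell,n_b}$, and all nodes start the epoch with
\begin{align}
\bv^{s+1}_{i,0}=\frac1{Nn_b}\sum_{\ell=1}^N\sum_{p=1}^{n_b}\nabla f_\ell(\bar\bx^{s+1}_0;\xi_{\ell,p}).\label{eq:restart}
\end{align}
In \eqref{eq:param}, $n_b$ takes the place of $n$.

\subsection{Additional Assumptions}
\begin{itemize}
\item[(A3)] $\E_{\xi\sim\mathcal{D}_i}\|\nabla f_i(\bx;\xi)-\nabla f(\bx)\|^2\le\sigma^2$ for all $i$ and $\bx$.
\end{itemize}
This is the assumption of \cite{prspider}. We use only its consequence $\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f_i(\bx)\|^2\le\sigma^2$, which places no restriction on the differences between nodes.

\subsection{Convergence Analysis}
\begin{theorem}[Convergence]
\label{thm:online}
Assume (A1)--(A3) and \eqref{eq:step}. Then Algorithm~\ref{alg} with the restart \eqref{eq:restart} satisfies
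\begin{align}
\min_{\substack{0\le s<S\\0\le t<m}}\Big[\E\|\nabla f(\bar\bx^{s+1}_t)\|^2+\frac1N\sum_{i=1}^N\E\|\bx^{s+1}_{i,t}-\bar\bx^{s+1}_t\|^2\Big]\le\frac{2(f(\bx^0)-f_*)}{T\gamma}+\frac{2\sigma^2}{Nn_b}.\label{eq:online}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:online}.\end{proof}

\subsection{Sample Complexity}
Let $0<\epsilon\le4\sigma^2/(NI)^2$ and $n_b=\lceil4\sigma^2/(N\epsilon)\rceil$, so that $I\le\sqrt{n_b/N}$. Choose $B,m,\gamma$ as in Section~\ref{sec:sample}, with $n_b$ for $n$, and let $T=I\lceil32L\Delta/\epsilon\rceil$. Each term on the right of \eqref{eq:online} is then at most $\epsilon/2$. The count \eqref{eq:ifo} becomes $O(\sigma\epsilon^{-3/2}+\sigma^2\epsilon^{-1})$.

\subsection{Communication Complexity}
The number of exchanges is again $2T/I=O(\epsilon^{-1})$.

\section{The Synchronization Step}
\label{sec:sync}
By the \emph{printed version} we mean Algorithms 1 and 2 of \cite{prspider}. At an averaging time $t$, it evaluates gradients at $\bx_{i,t}$ and then overwrites that point with $\bar\bx_t$. The next gradient difference starts from $\bar\bx_t$, so the differences do not telescope. Each averaging leaves a bias in the estimator, which remains until the epoch ends. The proof of \cite[Lemma 2.1]{prspider} uses one symbol for both points and so omits this bias.

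\begin{prop}[The Order Matters]
\label{prop:order}
There is a convex, noiseless problem with $N=2$ satisfying (A1)--(A3) with the following property. For $I=2$ and all but countably many $\gamma\in(0,\frac1{8IL})$, the printed version with parameters \eqref{eq:param} and $S=1$ violates \eqref{eq:finite} and \eqref{eq:online} once $n=n_b$ is large enough.
\end{prop}
\begin{proof}See Appendix~\ref{app:order}.\end{proof}

Averaging first removes the bias. The gradient difference then spans the jump to $\bar\bx_t$, which for very large $I$ can be much longer than a local step. This is the reason for $B'$.

\begin{prop}[The Batch Size Matters]
\label{prop:batch}
For every sufficiently large $I$, there are a problem satisfying (A1)--(A3) and a step size $\gamma<\frac1{8IL}$ for which Algorithm~\ref{alg}, run with parameters \eqref{eq:param} but with $B'=B$, violates \eqref{eq:finite}, and its online form violates \eqref{eq:online}.
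\end{prop}
\begin{proof}See Appendix~\ref{app:batch}.\end{proof}

The printed version does satisfy the bounds if the step size shrinks with the epoch length.

\begin{prop}[Convergence of the Printed Version]
\label{prop:printed}
Theorems~\ref{thm:finite} and~\ref{thm:online} hold for the printed version under the additional condition $\gamma^2L^2(I-1)m\le\frac12$.
\end{prop}
\begin{proof}See Appendix~\ref{app:printed}.\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For $\gamma\le1/(8IL)$, the local steps of PR-SPIDER between two synchronizations act as one inexact gradient step. Once the synchronization is corrected, this observation and the single-node argument give the finite-sum and online bounds of \cite{prspider} with their stated constants.

\newpage
\appendix
\section{Finite-sum case}
\label{app:finite}

\subsection{Proof of Lemma \ref{lem:dir}}
\label{app:dir}
No averaging occurs at times $0<j<k$. At these times, Jensen's inequality and (A1) give
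\[
\nn{\bv_j-\bv_{j-1}}\le L\nn{\bx_j-\bx_{j-1}}=\gamma L\nn{\bv_{j-1}}.
\]
If $\nn{\bv_\ell}\le\frac87a$ for all $\ell<j$, the triangle inequality and $\gamma LI\le\frac18$ yield
\[
\nn{\bv_j-\bv_0}\le\tfrac87\gamma Lja\le\tfrac17a,
\]
and so $\nn{\bv_j}\le\frac87a$ too. By induction, these bounds hold for all $j<k$. Summing $\frac87\gamma Lja$ over $j<k$ bounds $D$. \qed

\subsection{Proof of Lemma \ref{lem:err}}
\label{app:err}
Let $1\le j\le k$, and condition on all samples drawn before time $j$. This fixes $\be_{j-1}$, $\bx_{j-1}$ and $\bx_j$. By step~\ref{st:v}, $\be_j-\be_{j-1}$ is the average of $NB_j$ independent vectors, each of the form $\nabla f_i(\bx_{i,j};\xi)-\nabla f_i(\bx_{i,j-1};\xi)$ minus its mean. Hence, by (A1),
\begin{align}
\nn{\be_j}^2-\nn{\be_{j-1}}^2=\nn{\be_j-\be_{j-1}}^2\le\frac{L^2}{NB_j}\nn{\bx_j-\bx_{j-1}}^2.\label{eq:mart}
\end{align}
For $j<k$, Lemma~\ref{lem:dir} gives $\nn{\bx_j-\bx_{j-1}}\le\frac87\gamma a$. The last move is the orthogonal sum
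\begin{align}
\bx_k-\bx_{k-1}=-\gamma\bar\bv_{k-1}+\gamma\sum_{j=0}^{k-2}(\bv_j-\bar\bv_j).\label{eq:jump}
\end{align}
By \eqref{eq:proj}, its two parts have norms at most $\frac87\gamma a$ and $\gamma D\le\gamma ka/14$. Sum \eqref{eq:mart} over $j$, and use $B'\ge B$, $B'\ge kB/2880$ and \eqref{eq:step}:
\[
\nn{\be_k}^2-\nn{\be_0}^2\le\frac{\gamma^2L^2a^2}{N}\Big(\frac{64k}{49B}+\frac{k^2}{196B'}\Big)\le\frac{16\gamma^2L^2}{NB}\,ka^2\le\frac{ka^2}{4m}.
\]
This is the claim. \qed

\subsection{Proof of Lemma \ref{lem:descent}}
\label{app:descent}
By \eqref{eq:block}, $\bx_k=\bx_0-k\gamma\bw$ with $\bw=\frac1k\sum_{j<k}\bar\bv_j$. By \eqref{eq:proj} and Lemma~\ref{lem:dir}, $\nn{\bw-\bv_0}\le D/k\le a/14$. Put $\mathbf{g}=\nabla f(\bx_0)$. Smoothness of $f$ and $k\gamma L\le\frac18$ give
\begin{align}
\frac2{k\gamma}\E\big[f(\bx_0)-f(\bx_k)\big]&\ge2\E\langle\mathbf{g},\bw\rangle-\tfrac18\nn{\bw}^2
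=\nn{\mathbf{g}}^2+\tfrac78\nn{\bw}^2-\nn{\bw-\mathbf{g}}^2\nonumber\\
&\ge\nn{\mathbf{g}}^2+\tfrac34a^2-\big(\nn{\be_0}+\tfrac1{14}a\big)^2,\label{eq:sharp}
\end{align}
because $\frac78(\frac{13}{14})^2\ge\frac34$. The last square is at most $2\nn{\be_0}^2+a^2/98$, and the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:finite}}
\label{app:thm}
Fix an epoch and index its blocks by $r=1,2,\dots$. Write $k_r,a_r,\varepsilon_r,g_r$ for the values of $k$, $a$, $\nn{\be_0}$, $\nn{\nabla f(\bx_0)}$ in block $r$. Lemma~\ref{lem:err} bounds every $\varepsilon_r^2$ by $\varepsilon_1^2+\frac1{4m}\sum_qk_qa_q^2$. Since $\sum_rk_r=m$,
\[
2\sum_rk_r\varepsilon_r^2\le2m\varepsilon_1^2+\frac12\sum_rk_ra_r^2.
\]
Summing Lemma~\ref{lem:descent} over the epoch therefore gives
\begin{align}
\sum_rk_rg_r^2\le\frac2\gamma\,\E\big[f(\bar\bx^{s+1}_0)-f(\bar\bx^{s+1}_m)\big]+2m\varepsilon_1^2.\label{eq:epoch}
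\end{align}
Here $\varepsilon_1=0$ by step~\ref{st:restart}. Sum over the epochs and divide by $T$. The right side telescopes to at most $2\Delta/(T\gamma)$. The left side becomes a weighted average of $\E\|\nabla f(\bar\bx^{s+1}_t)\|^2$ over the starting times of the blocks. At those times the consensus term in \eqref{eq:finite} is zero, so \eqref{eq:finite} follows. \qed

\section{Online case}
\label{app:online}
\subsection{Proof of Theorem \ref{thm:online}}
The derivation of \eqref{eq:epoch} allows any common initial direction. For \eqref{eq:restart}, the initial error is the average of $Nn_b$ conditionally independent centered vectors, each with second moment at most $\sigma^2$. Thus $\varepsilon_1^2\le\sigma^2/(Nn_b)$ in every epoch. Summing \eqref{eq:epoch} as before gives \eqref{eq:online}. \qed

\section{The synchronization step}
\label{app:sync}
Both counterexamples have $d=1$, $N=2$ and $S=1$. We write $[x]_M$ for the point of $[-M,M]$ nearest to $x$.

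\subsection{Proof of Proposition \ref{prop:order}}
\label{app:order}
For every sample, let $f_1'(x;\xi)=[x]_1$ and $f_2'(x;\xi)=0$, and let $x^0=1$. The assumptions hold with $L=1$, $\sigma=\frac12$ and $\Delta=\frac14$. The finite-sum and online runs coincide and start with direction $\frac12$.

Let $I=2$ and $0<\gamma<\frac1{16}$. While the iterates lie in $[-1,1]$, each estimator update multiplies the direction of node 1 by $1-\gamma$ and leaves that of node 2 unchanged. A block thus maps the common pair $(x,v)$ to
\[
\big(x-\gamma(2-\tfrac\gamma2)v,\ qv\big),\qquad q=\tfrac12\big(1+(1-\gamma)^2\big)<1.
\]
It follows that
\[
\bar x_{2r}=1-\frac{4-\gamma}{4-2\gamma}(1-q^r),\qquad \bar x_{2r+1}=\bar x_{2r}-\frac\gamma2q^r.
\]
The local iterates of the block starting at time $2r$ lie in $[\bar x_{2r}-\gamma,\bar x_{2r}]\subset[-1,1]$, so these formulas hold throughout the epoch. They do not depend on $m$ or $B$, and $\bar x_t\to-\gamma/(4-2\gamma)\ne0$.

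Each $\bar x_t$ is a polynomial in $\gamma$ with constant term $1$. So, for all but countably many $\gamma$, no $\bar x_t$ vanishes, and $\inf_tf'(\bar x_t)^2=\inf_t\bar x_t^2/4>0$. Now take $n=n_b=8B^2$ and $T=m=8B$, in agreement with \eqref{eq:param}. The right sides of \eqref{eq:finite} and \eqref{eq:online} are at most $\frac1{16B\gamma}+\frac1{32B^2}$, which tends to $0$ as $B\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:batch}}
\label{app:batch}
Take $I\ge6$, $B=B'=1$, $n=n_b=m=2I^2$, $L=2$, $\gamma=1/(20I)$ and $x^0=0$. Let $\xi=\pm1$ with equal probabilities. We first study
\[
f_i'(x;\xi)=1+\big((-1)^i+\xi\big)x,
\]
for which $f'\equiv1$, and truncate it afterwards. In both the finite-sum and the online case, the initial direction is $1$. By linearity, successive blocks multiply the common direction by independent copies of a random factor $R$.

To estimate $R$, consider a block with $v_0=1$. Since $\be_j$ is a martingale, $\E R=1$. Every sample gradient is $2$-Lipschitz, so the induction in Appendix~\ref{app:dir} applies to each node and each sample path. It gives $|v_{i,j}-1|\le\frac17$ for $j<I$, and hence $|x_{i,j}-x_0|\le\frac87\gamma I\le\frac1{16}$ for $j\le I$. Therefore $|R-1|\le\frac17+2\cdot\frac18<\frac12$. Also,
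\[
\E[x_{2,I-1}-x_{1,I-1}]=\gamma\sum_{j=0}^{I-2}\big[(1+\gamma)^j-(1-\gamma)^j\big]\ge\gamma^2(I-1)(I-2)\ge\frac1{800}.
\]
Given the samples drawn before time $I$, the variance of $R$ equals
\[
\frac14\sum_{i=1}^2(\bar x_I-x_{i,I-1})^2\ge\frac18(x_{2,I-1}-x_{1,I-1})^2.
\]
Thus $\operatorname{Var}R\ge c\triangleq1/(8\cdot800^2)$. As $(1+\sqrt R)^2\le5$,
\[
\E\sqrt R=1-\tfrac12\E(\sqrt R-1)^2\le1-c/10.
\]
Let $Z$ be the sum of the initial directions of all blocks; these directions are positive. Subadditivity of the square root gives $\E\sqrt Z\le\sum_{r\ge0}(1-c/10)^r=10/c$. By Markov's inequality, $Z\le M\triangleq(20/c)^2$ with probability at least $\frac12$. On this event all iterates stay in $[-M,M]$. The constant $M$ does not depend on $I$.

Now replace the sample gradients by
\[
f_i'(x;\xi)=h(x)+\big((-1)^i+\xi\big)[x]_M,\qquad h(x)=\min\big\{1,\max\{0,M+1-|x|\}\big\}.
\]
Then $f'=h$, and the assumptions hold with $L=2$, $\sigma=2M$ and $\Delta\le M+1$. On the event above the run is unchanged, so $\E f'(\bar x_t)^2\ge\frac12$ for every $t$. The right sides of \eqref{eq:finite} and \eqref{eq:online} are at most $20(M+1)/I+2M^2/I^2$, which is less than $\frac12$ for large $I$. \qed

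\subsection{Proof of Proposition \ref{prop:printed}}
\label{app:printed}
Lemma~\ref{lem:dir} and \eqref{eq:sharp} do not involve the estimator update at the end of a block, so they remain valid. That update is now made at the unaveraged family $\by=\bx_{k-1}-\gamma\bv_{k-1}$. Hence $\be_k-\be_0$ consists of $k$ martingale differences and the bias
\[
\mathbf{b}=\frac1N\sum_{i=1}^N\big[\nabla f_i(\by_i)-\nabla f_i(\bar\by)\big].
\]
As in \eqref{eq:mart}, each martingale difference has second moment at most $\frac{L^2}{NB}(\frac87\gamma a)^2\le\frac{a^2}{49m}$. By \eqref{eq:proj}, Lemma~\ref{lem:dir} and the additional condition,
\[
\nn{\mathbf{b}}\le L\nn{\by-\bar\by}\le\gamma LD\le\frac47\gamma^2L^2(I-1)ka\le\frac{2ka}{7m}.
\]
Use the notation of Appendix~\ref{app:thm}, and put $V^2=\frac1m\sum_rk_ra_r^2$. By Cauchy--Schwarz, the norms of the biases in an epoch sum to at most $2V/7$. The martingale differences are orthogonal to each other and to the initial error. So $\varepsilon_r\le(\varepsilon_1^2+V^2/49)^{1/2}+2V/7$. Applying $(x+y+z)^2\le2x^2+4y^2+4z^2$, we get
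\[
\frac1m\sum_rk_r\Big(\varepsilon_r+\frac{a_r}{14}\Big)^2\le2\varepsilon_1^2+\frac{2+16+1}{49}V^2\le2\varepsilon_1^2+\frac34V^2.
\]
Summing \eqref{eq:sharp} with weights $k_r$ now gives \eqref{eq:epoch}, from which both theorems follow as before. \qed

\end{document}
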